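# Repeated Islanding and Reconnection: How a Faulty Line Can Stabilize Faulty Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled islanding protects a network by giving up its unstable parts. We ask what is gained when islanding and reconnection are repeated on a preset timetable, with unstable islands also eligible for reconnection. We use the linear networks of Cheng and Clark, in which faults are negative node and line coefficients. Let $H^+$ be the network matrix with exactly the healthy lines closed. No fixed topology, and no average of topologies, has a decay rate above the smallest eigenvalue of $H^+$. We assume a parity condition on paths, which holds, for example, in every 2-connected graph that has a 4-clique with exactly one faulty line. For all nonzero line coefficients, almost all node coefficients, and every sufficiently long minimum dwell time, we prove that the supremal decay rate is the *mean of the $m$ smallest eigenvalues* of $H^+$. The index $m$ is determined by comparing eigenvalues on the two sides of each cut. When $m$ is the number of nodes, the formula holds for every dwell time. The whole network can then be stabilized if and only if $\operatorname{tr}H^+>0$, even if every island containing a faulty node is unstable. In that case the infimal time-averaged islanding cost is the value of a fractional knapsack problem. Without a faulty line, repetition never improves the rate. The schedules may be long and have large transients.

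## I. Introduction

A fault at one node or line of a networked system can destabilize all the others. Controlled islanding contains the damage by opening lines until the unstable part is separated from the rest. Cheng and Clark [1] added a second stage, in which some lines between stable islands are closed again, and optimized the two stages together. In their linear test model, every island containing a faulty node is unstable, so these nodes are always lost.

We ask whether this loss can be avoided by repeating the two operations. There are good reasons to expect that it cannot. All system matrices are symmetric. Starting from the best fixed topology, opening a healthy line or closing a faulty one only removes damping. Hence, if that topology is unstable, so is every other topology and every average of topologies. Moreover, each topology may have to be held for a long time.

Nevertheless, repetition can save every node. Eigenvalues of different islands can change order, and a faulty line reverses the sign of whatever is transferred across it. Together these effects allow the fastest-growing mode to be cancelled exactly. We prove the following.

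- Under a path-parity condition, and for almost all node coefficients, the supremal decay rate for all sufficiently long dwell times is
$$\frac{\lambda_1(H^+)+\cdots+\lambda_m(H^+)}{m},$$
where $m$ is the first index that cannot be crossed by a cut (Definition 2). This value is a lower bound for every dwell time, and is exact for every dwell time if $m$ equals the number of nodes $N$.

- Under the parity condition, a test on just two lines guarantees the rate $\operatorname{tr}H^+/N$. When $m=N$ or this test holds, we also find the infimal time-averaged cost of stabilization. It is zero if the faulted network, with all lines closed, has nonnegative trace.

- Both ingredients are needed. The rate cannot be improved without a faulty line. For almost all node coefficients, slow switching cannot improve it without splitting the network.

Section II discusses earlier work, and Section III sets up the model. Section IV poses the problem, and Section V solves it. Section VI gives examples, and Section VII lists what remains open.

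## II. Related Work

Optimization-based islanding methods choose one partition [2], [3], followed in [1] by one reconnection. We keep the linear model of [1], but choose a sequence of topologies.

Trace criteria are classical in stabilization by vibration [4] and by noise [5]. Qin et al. [6] give sufficient graph conditions for stabilizing networks by high-frequency modulation of edge weights. Belabbas et al. [7] characterize the sparsity patterns that support a stable time-varying system when the permitted entries take arbitrary values. Our coefficients are fixed, lines can only be opened or closed, and switching may be arbitrarily slow. Jeter et al. [8] show that on–off coupling at intermediate rates can synchronize saddle-focus oscillators when both modes and their average fail. Their mechanism uses the rotation of the nodes, whereas all our modes have real spectra.

The closest mathematical antecedent is due to Bochi and Morris [9, Theorem 3]. They express the limit inferior of the lower spectral radius, under perturbation of the matrices, through an exterior power. Lemma 6 below adapts their device of inserting a short product between two long ones to bring growth rates together. We cannot perturb the matrices. Our work lies in building the inserted product from actual islandings under a dwell-time constraint, identifying the relevant exterior power through cuts, and evaluating the rate.

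Three other ideas are borrowed. Invariant cones in exterior powers are known obstructions to bilinear controllability [10]. Eigenvalue intersections are a known resource in quantum control [11]. The sign in Lemma 4 is the usual fermionic exchange sign. Proposition 1(i) is a growth bound for cooperative systems of a known type (compare [12]), included for contrast.

## III. Preliminaries

This section describes the switched network and the linear algebra used to study it.

### A. Notation

We write $[k]=\{1,\dots,k\}$. The standard basis vectors are $\mathbf e_i$, the identity is $\mathbf I$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The eigenvalues of a symmetric matrix are $\lambda_1\le\lambda_2\le\cdots$, and $\preceq$ is the semidefinite order.

### B. System, Islanding, and Reconnection Models

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $N\ge2$ nodes. Node $i$ has a coefficient $w_i\in\mathbb R$, and line $(i,j)$ has a coefficient $w_{ij}=w_{ji}\ne0$. A line is *healthy* if $w_{ij}>0$ and *faulty* otherwise. The healthy lines form the set $\mathcal E^+$. We assume that the node coefficients are distinct, and label the nodes so that
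$$w_1<w_2<\cdots<w_N .$$
Put $w(J)=\sum_{j\in J}w_j$ and $D=\operatorname{diag}(w_1,\dots,w_N)$.

A *configuration* is a set $\sigma\subseteq\mathcal E$ of closed lines. Its *islands* are the components of $(\mathcal V,\sigma)$, and its dynamics are
$$\dot x=-H(\sigma)x,\qquad H(\sigma)=D+\sum_{(i,j)\in\sigma}w_{ij}(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T. \tag{1}$$
The linear model of [1] consists of two uncoupled copies of (1). Unlike [1], we allow unstable islands to be reconnected, so every configuration is available.

For $X\subseteq\mathcal V$, let $H_X^+$ be the matrix (1) of the isolated subnetwork on $X$ with exactly its healthy lines closed. Define $H_X^-$ in the same way with exactly its faulty lines closed, and write $H^+=H^+_{\mathcal V}$. If no line of $\sigma$ leaves $X$, the corresponding block of $H(\sigma)$ satisfies
$$H_X^-\preceq H_X(\sigma)\preceq H_X^+. \tag{2}$$
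We set
$$s_k(\sigma)=\sum_{l\le k}\lambda_l(H(\sigma)),\qquad \bar\lambda_k=\frac{s_k(\mathcal E^+)}{k},\qquad \beta=\max_\sigma\|H(\sigma)\|.$$

### C. Exterior Powers and Generic Coefficients

The space $\wedge^k\mathbb R^N$ has the orthonormal basis $\mathbf e_J=\mathbf e_{j_1}\wedge\cdots\wedge\mathbf e_{j_k}$, where $J=\{j_1<\cdots<j_k\}$. The map $A\mapsto\wedge^kA$ respects products and transposes, and $\|\wedge^kA\|\le\|A\|^k$. The eigenvalues of $\wedge^kA$ are the products of $k$ eigenvalues of $A$ with distinct indices. The Lie algebra $\mathfrak{sl}_N(\mathbb R)$ acts irreducibly on $\wedge^k\mathbb R^N$.

Suppose that $g=\lambda_{k+1}(H(\sigma))-\lambda_k(H(\sigma))$ is positive. The *ground vector* $\psi_\sigma$ is the wedge of orthonormal eigenvectors for the $k$ smallest eigenvalues, defined up to sign. The operator $\wedge^ke^{-tH(\sigma)}$ is positive definite, has $\psi_\sigma$ as an eigenvector, and satisfies
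$$\big\|e^{ts_k(\sigma)}\wedge^ke^{-tH(\sigma)}-\psi_\sigma\psi_\sigma^T\big\|=e^{-gt},\qquad t\ge0. \tag{3}$$
For the empty configuration, $\psi_\emptyset=\pm\mathbf e_{[k]}$.

Now suppose that each island of $\sigma$ has simple spectrum, and let $\emptyset\ne J\subseteq\mathcal V$. From each island $X$, take unit eigenvectors for the $|X\cap J|$ smallest eigenvalues of $H_X(\sigma)$. Denote the wedge of all these vectors by $\psi_{\sigma,J}$. In particular, $\psi_{\emptyset,J}=\pm\mathbf e_J$.

**Definition 1 (Generic coefficients).** The vector $w=(w_i)$ is *generic* if

- (G1) every $H(\sigma)$ has simple spectrum, and
- (G2) $\langle\psi_{\sigma,J},\psi_{\sigma',J}\rangle\ne0$ for all $\sigma,\sigma'$ and $J$.

**Lemma 1.** For any fixed nonzero line coefficients, the generic vectors form an open subset of $\mathbb R^N$ whose complement has measure zero.

*Proof.* See Appendix A. ∎

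## IV. Problem Formulation

We now define schedules and their performance, and then the two properties of the network that govern it.

### A. Problem Statement

Fix a minimum dwell time $\tau>0$. A *phase* $(\sigma,t)$ holds configuration $\sigma$ for a time $t\ge\tau$. A *schedule* is an infinite sequence of phases, chosen independently of the state. If $\Phi(t)$ is its transition matrix, its *rate* is
$$\liminf_{t\to\infty}\;-t^{-1}\log\|\Phi(t)\|.$$
A positive rate means that every node converges to zero exponentially from every initial state. Let $\gamma_\tau$ be the supremum of the rates of all schedules.

A *word* $W=((\sigma_1,t_1),\dots,(\sigma_n,t_n))$ is a finite sequence of phases, with duration $|W|=\sum_l t_l$ and transition matrix $\Phi_W$. Reversing a word transposes $\Phi_W$. List the numbers $-|W|^{-1}\log|\nu|$, for the eigenvalues $\nu$ of $\Phi_W$, as
$$\chi_1(W)\le\cdots\le\chi_N(W),$$
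and put $S_k(W)=\chi_1(W)+\cdots+\chi_k(W)$. Then $|\chi_l(W)|\le\beta$, and $\wedge^k\Phi_W$ has spectral radius $e^{-|W|S_k(W)}$. Repeating $W$ periodically gives the rate $\chi_1(W)$.

Let an open line cost $c_{ij}\ge0$ per unit time, and let each breaker operation cost $c_0\ge0$. With $\sigma_{n+1}=\sigma_1$, the time-averaged cost of repeating $W$ is
$$C(W)=\frac1{|W|}\sum_{l=1}^n\Big(t_l\sum_{(i,j)\in\mathcal E\setminus\sigma_l}c_{ij}+c_0\,|\sigma_l\triangle\sigma_{l+1}|\Big).$$

**Problem 1.** Determine $\gamma_\tau$, and the infimum of $C(W)$ over words with $\chi_1(W)>0$.

Holding $\mathcal E^+$ forever gives the rate $\bar\lambda_1$. Liouville's formula and (2) give $\|\Phi(t)\|^N\ge\det\Phi(t)\ge e^{-t\operatorname{tr}H^+}$. Therefore
$$\lambda_1(H^+)=\bar\lambda_1\le\gamma_\tau\le\bar\lambda_N=\operatorname{tr}H^+/N. \tag{4}$$

### B. Crossing Index and Path Parity

**Definition 2 (Crossing index).** An index $k$ is *crossable* if there is a partition $\mathcal V=X\cup Y$ such that $p=|X\cap[k]|<|X|$, $q=|Y\cap[k]|\ge1$, and
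$$\lambda_{p+1}(H_X^-)<\lambda_q(H_Y^+). \tag{5}$$
The index $N$ is never crossable. The *crossing index* $m$ is the smallest index that is not crossable.

With all lines open, $X$ holds $p$ of the $k$ smallest eigenvalues. Inequality (5) says that closing lines within the two sides can increase this share.

The *$k$-parity* of a simple path is the number of its faulty lines plus the number of its interior nodes in $[k]$, modulo 2.

**Assumption 1.** Whenever $v\le k<u$, the nodes $v$ and $u$ are joined by simple paths of both $k$-parities.

**Lemma 2.** Assumption 1 holds if $\mathcal G$ is 2-connected and contains either

- (a) a 4-clique with exactly one faulty line, or
- (b) a cycle with an odd number of healthy lines and a cycle with an odd number of faulty lines, where no label on the first exceeds any label on the second.

*Proof.* Fix $v\le k<u$. In case (a), let $K$ be the clique. In case (b), either the first cycle lies inside $[k]$ or the second lies outside $[k]$; let $K$ be such a cycle. Menger's theorem gives two disjoint paths, possibly trivial, from $\{v,u\}$ to $K$ that meet $K$ only at their ends $s\ne t$. It suffices to find two $s$–$t$ paths in $K$ with different parities.

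In case (b), take the two arcs. Modulo 2, their parities sum to the number of faulty lines if $K$ is outside $[k]$, and to the number of healthy lines if $K$ is inside $[k]$. In either case the sum is odd.

In case (a), let $a,b$ be the other two nodes. The paths $sat$, $sbt$, $sabt$, $sbat$ together use each line an even number of times, and pass through each of $a,b$ three times. If exactly one of $a,b$ is in $[k]$, their parities have odd sum, so they are not all equal. Otherwise, compare $st$ with $sabt$ when the faulty line is $st$ or $ab$, and compare $sat$ with $sbt$ when it is one of the other four. ∎

Condition (a) involves only the graph and the fault locations.

## V. Optimal Decay Rate and Cost

We show that a crossing at index $k$ allows the gap between $\chi_k$ and $\chi_{k+1}$ to be closed. We then show that the first index without a crossing limits the rate.

### A. Eigenvalue Crossings Between Islands

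Fix $k<N$. For generic $w$, let $n_X(\sigma)$ count how many of the $k$ smallest eigenvalues of $H(\sigma)$ belong to island $X$. Call $\sigma$ *aligned* if $n_X(\sigma)=|X\cap[k]|$ for every island. In that case $\psi_\sigma=\pm\psi_{\sigma,[k]}$.

The next definition does not require genericity.

**Definition 3 (Exchange).** A configuration $\sigma$ is an *exchange at $k$* if $\lambda_k(H(\sigma))<\lambda_{k+1}(H(\sigma))$ and the following holds. Among the sets $J$ with $\langle\psi_\sigma,\mathbf e_J\rangle\ne0$, exactly one minimizes $w(J)$, and it equals $([k]\setminus\{v\})\cup\{u\}$ for some $v\le k<u$.

**Lemma 3.** Let $w$ be generic. If $k$ is not crossable, every configuration is aligned. If $k$ is crossable, there is an exchange at $k$.

*Proof.* Suppose that $\sigma$ is not aligned. Then some island $X$ holds at least $p+1$ of the $k$ smallest eigenvalues, and its complement $Y$ holds at most $q-1$, with $p,q$ as in Definition 2. Thus $\lambda_{p+1}(H_X(\sigma))<\lambda_q(H_Y(\sigma))$, and (2) gives (5). This proves the first claim.

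Now assume (5). Closing the faulty lines within $X$ and the healthy lines within $Y$ gives a configuration that is not aligned. Choose a nonaligned $\sigma$ that is minimal under inclusion. It is nonempty, because $\emptyset$ is aligned. Delete one of its lines to obtain an aligned $\sigma'$.

Redefine $X$ as the island of $\sigma$ containing that line, and define $Y,p,q$ accordingly. Both configurations have the same $Y$-block, with eigenvalues $\mu_1<\mu_2<\cdots$. Their $X$-blocks differ by a matrix of rank one. The cases $n_X(\sigma)\ge p+2$ and $n_X(\sigma)\le p-2$ would give, respectively,
$$\lambda_{p+2}(H_X(\sigma))<\mu_q<\lambda_{p+1}(H_X(\sigma')),\qquad \lambda_p(H_X(\sigma'))<\mu_{q+1}<\lambda_{p-1}(H_X(\sigma)).$$
Both contradict interlacing. If $n_X(\sigma)=p$, then $Y$ contributes $\mu_1,\dots,\mu_q$ in both configurations, and $\sigma$ would be aligned. Hence $n_X(\sigma)=p\pm1$, and the contribution of $Y$ loses $\mu_q$ or gains $\mu_{q+1}$.

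So one island has one eigenvalue too many, one has one too few, and all other counts are correct. Form $J$ by taking the $n_Z(\sigma)$ lowest labels from each island $Z$. Then $J=([k]\setminus\{v\})\cup\{u\}$ with $v\le k<u$, and $\psi_\sigma=\pm\psi_{\sigma,J}$. This vector is a combination of those $\mathbf e_K$ with $|K\cap Z|=n_Z(\sigma)$ for all $Z$. Among these sets, $J$ uniquely minimizes $w(K)$. Its coefficient is nonzero by (G2), applied to $\sigma$ and $\emptyset$. ∎

### B. Cancellation by Slow Switching

In this subsection, write $\widehat\Phi_W=\wedge^k\Phi_W$ and $\mathbf e=\mathbf e_{[k]}$. For $v\le k<u$, let $\mathbf e^{v\to u}$ be $\mathbf e$ with the factor $\mathbf e_v$ replaced by $\mathbf e_u$ in the same position.

**Lemma 4.** Let $v\le k<u$. For every simple $v$–$u$ path of $k$-parity $\pi$, there is a word $P$ with
$$\langle\mathbf e,\widehat\Phi_P\mathbf e\rangle>0,\qquad (-1)^\pi\langle\mathbf e^{v\to u},\widehat\Phi_P\mathbf e\rangle>0 .$$

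*Proof.* Consider a phase with only line $(i,j)$ closed. Its transition matrix is diagonal and positive outside one $2\times2$ block. This block has positive diagonal, positive determinant, and off-diagonal entries with the sign of $w_{ij}$. The image of $\mathbf e_K$ is therefore a positive multiple of $\mathbf e_K$, plus a second term when exactly one of $i,j$ lies in $K$. The second term, a *hop*, replaces that endpoint by the other one. Its coefficient has the sign of $w_{ij}$.

Let $a_0=v,a_1,\dots,a_r$ be the nodes of the path that lie in $[k]$, in path order, and put $a_{r+1}=u$. Let $P$ use each line of the path once, alone and for time $\tau$. Take first the lines from $a_r$ to $a_{r+1}$ in path order, then those from $a_{r-1}$ to $a_r$, and so on.

Each term in the expansion of $\widehat\Phi_P\mathbf e$ is determined by the set of lines on which a hop occurs. Its final index set differs from $[k]$ exactly at the nodes that have odd degree in this set of lines. Since the lines form a path, $\mathbf e$ arises only when there is no hop, and its coefficient is positive.

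Likewise, $\mathbf e^{v\to u}$ arises only when every line carries a hop. The chosen order makes this possible, and replaces each factor $\mathbf e_{a_l}$ by $\mathbf e_{a_{l+1}}$. A cyclic permutation of $r+1$ factors identifies the result with $(-1)^r\mathbf e^{v\to u}$. Each faulty line contributes one further minus sign. ∎

**Lemma 5.** Suppose that Assumption 1 holds and there is an exchange at $k$. For every $\tau>0$ and all nonzero $\xi,\eta\in\wedge^k\mathbb R^N$, there is a word $Q$ with $\langle\eta,\widehat\Phi_Q\xi\rangle=0$.

*Proof.* We first produce a sign change by varying only durations. Let $\sigma$ be the exchange, with $J,v,u$ as in Definition 3. Apply Lemma 4 to paths of both parities, obtaining words $P_\pm$, and put $\xi_\pm=\widehat\Phi_{P_\pm}\mathbf e$. Then
$$\langle\mathbf e,\xi_\pm\rangle>0,\qquad \langle\mathbf e_J,\xi_+\rangle\langle\mathbf e_J,\xi_-\rangle<0. \tag{6}$$

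Write $A(s)=\wedge^ke^{-sD}$ and $B(t)=\wedge^ke^{-tH(\sigma)}$. For $s,t\ge\tau$, let $R(s,t)$ consist of $P_-$, then the phases $(\emptyset,s),(\sigma,t),(\emptyset,s)$, and then $P_+$ reversed. Define
$$h(s,t)=\langle\mathbf e,\widehat\Phi_{R(s,t)}\mathbf e\rangle=\langle A(s)\xi_+,B(t)A(s)\xi_-\rangle .$$

As $s\to\infty$, we have $e^{sw([k])}A(s)\to\mathbf e\mathbf e^T$. Since $B(\tau)$ is positive definite, (6) gives $h(s,\tau)>0$ for large $s$.

On the other hand, Definition 3 gives $e^{sw(J)}A(s)\psi_\sigma\to\langle\psi_\sigma,\mathbf e_J\rangle\mathbf e_J\ne0$. By (6), we can fix $s\ge\tau$ such that
$$\langle A(s)\psi_\sigma,\xi_+\rangle\,\langle A(s)\psi_\sigma,\xi_-\rangle<0 .$$
For this $s$, (3) gives $h(s,t)<0$ for large $t$. Thus $h$ has opposite signs at two points of $[\tau,\infty)^2$.

Next, we claim that for any $\zeta\ne0$, the vectors $\widehat\Phi_U\zeta$, over all words $U$, span $\wedge^k\mathbb R^N$. Their span is invariant under $\wedge^ke^{-tH(\sigma')}$ for every $\sigma'$ and $t\ge\tau$. It is therefore invariant under the inverses, and hence for all real $t$. So it is invariant under the Lie algebra generated by the matrices $H(\sigma')$.

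For each line $(i,j)$, this algebra contains $D$ and $F=(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T$. Since $w_i\ne w_j$, the brackets $[D,F]$ and $[D,[D,F]]$ span the same space as $\mathbf e_i\mathbf e_j^T$ and $\mathbf e_j\mathbf e_i^T$. As $\mathcal G$ is connected, these matrices generate $\mathfrak{sl}_N(\mathbb R)$. Irreducibility proves the claim.

Choose words $U,U'$ with $\alpha=\langle\eta,\widehat\Phi_{U'}\mathbf e\rangle\langle\mathbf e,\widehat\Phi_U\xi\rangle\ne0$. As $r\to\infty$,
$$e^{2rw([k])}\big\langle\eta,\ \widehat\Phi_{U'}A(r)\,\widehat\Phi_{R(s,t)}\,A(r)\,\widehat\Phi_U\xi\big\rangle\to\alpha\,h(s,t).$$
For a large fixed $r\ge\tau$, the left side has opposite signs at the two points found above. It vanishes somewhere on the segment joining them, which gives $Q$. ∎

### C. Equalization of Decay Rates

The next lemma combines Lemma 5 with the insertion device of [9].

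**Lemma 6.** Let $b\le N$. Suppose that Assumption 1 holds and there is an exchange at every $k<b$. For every word $W$ and $\epsilon>0$, there is a word $W'$ with
$$\chi_1(W')\ge S_b(W)/b-\epsilon,\qquad |C(W')-C(W)|\le\epsilon .$$

*Proof.* Suppose that $\Delta=\chi_{k+1}(W)-\chi_k(W)>0$ for some $k<b$, and put $T=|W|$. Then $\wedge^k\Phi_W$ has exactly one eigenvalue $\mu$ of largest modulus, counted with multiplicity, so $\mu$ is real. Hence, for nonzero real $\xi,\eta$,
$$(\wedge^k\Phi_W)^n=\mu^n\xi\eta^T+R_n,\qquad |\mu|=e^{-TS_k(W)},\qquad \|R_n\|\le e^{-nT(S_k(W)+\Delta)+o(n)} .$$

Take $Q$ from Lemma 5 and form $W_n=W^nQW^n$, of duration $2nT+|Q|$. The term of $\wedge^k\Phi_{W_n}$ containing $\mu^{2n}$ vanishes. Thus
$$\|\wedge^k\Phi_{W_n}\|\le e^{-nT(2S_k(W)+\Delta)+o(n)}.$$
For the other exterior powers, use submultiplicativity and Gelfand's formula. We obtain
$$\liminf_nS_k(W_n)\ge S_k(W)+\Delta/2,\qquad \liminf_nS_l(W_n)\ge S_l(W)\quad\text{for all }l. \tag{7}$$
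Also $C(W_n)\to C(W)$, because $Q$ and the junctions contribute a bounded amount of cost and time.

Repeat this step as long as the current word has $\chi_1<S_b/b-\epsilon/2$. Since $\chi_b\ge S_b/b$, some $k<b$ then has $\Delta>\epsilon/(2b)$. At step $j=1,2,\dots$, use (7) to choose $n$ such that

- $S_1+\cdots+S_b$ increases by at least $\epsilon/(8b)$;
- $S_b$ decreases by at most $2^{-j-1}\epsilon$;
- $C$ changes by at most $2^{-j}\epsilon$.

The process stops because $S_1+\cdots+S_b\le b^2\beta$. Its last word has the required properties. ∎

### D. Upper Bound and Exact Rate

**Lemma 7.** Let $w$ be generic and $k<N$. There is $\tau_0>0$ such that every schedule with dwell time at least $\tau_0$ that uses only configurations aligned at $k$ has rate at most $\bar\lambda_k$.

*Proof.* Put $s^*=s_k(\mathcal E^+)$. By Ky Fan's principle, $s_k(\sigma)$ is the minimum of $\operatorname{tr}(\Pi H(\sigma))$ over orthogonal projectors $\Pi$ of rank $k$. The minimizer is unique by (G1). Testing with the minimizer for $H^+$ and using (2) gives $s_k(\sigma)\le s^*$, with equality only if $\psi_\sigma=\pm\psi_{\mathcal E^+}$. Call $\sigma$ *tight* when equality holds.

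By (G2), the minimum $c$ of $|\langle\psi_\sigma,\psi_{\sigma'}\rangle|$ over aligned configurations lies in $(0,1]$. Choose $\delta>0$ no larger than any gap $\lambda_{k+1}(H(\sigma))-\lambda_k(H(\sigma))$ or any nonzero difference $s^*-s_k(\sigma)$. Set
$$\tau_0=\delta^{-1}\log(8/c^2).$$

Let the phases be $(\sigma_l,t_l)$, ending at times $T_l$, and put $\sigma_0=\sigma_1$ and $T_0=0$. We show by induction that
$$\wedge^k\Phi(T_l)\,\psi_{\sigma_0}=a_l(\psi_{\sigma_l}+r_l),\qquad r_l\perp\psi_{\sigma_l},\qquad\|r_l\|\le c/2,$$
starting from $a_0=1$ and $r_0=0$. The component $\theta_l$ of $\psi_{\sigma_{l-1}}+r_{l-1}$ along $\psi_{\sigma_l}$ satisfies $|\theta_l|\ge c/2$. The orthogonal component has norm at most 2. By (3),
$$a_l=a_{l-1}\theta_le^{-t_ls_k(\sigma_l)},\qquad \|r_l\|\le(4/c)e^{-\delta\tau_0}=c/2,$$
which completes the induction.

If $\sigma_{l-1}$ and $\sigma_l$ are both tight, then $|\theta_l|=1$. Charge every other factor $|\theta_l|$ to an adjacent phase that is not tight. Such a phase is charged at most twice, and satisfies
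$$e^{t_l(s^*-s_k(\sigma_l))}\ge e^{\delta\tau_0}\ge(2/c)^2 .$$
Consequently $\|\Phi(T_l)\|^k\ge|a_l|\ge e^{-T_ls^*}$ for every $l$, and the rate is at most $s^*/k$. ∎

**Theorem 1.** Let $w$ be generic, let Assumption 1 hold, and let $m$ be the crossing index.

1. For every $\tau>0$ and $\epsilon>0$, some periodic schedule has rate at least $\bar\lambda_m-\epsilon$.
2. There is $\tau_0$ such that, for all $\tau\ge\tau_0$,
$$\gamma_\tau=\frac{\lambda_1(H^+)+\cdots+\lambda_m(H^+)}{m}.$$
3. If $m=N$, then $\gamma_\tau=\operatorname{tr}H^+/N$ for every $\tau>0$.

*Proof.* Lemma 3 provides an exchange at every $k<m$. Apply Lemma 6 with $b=m$ to the word with the single phase $(\mathcal E^+,\tau)$. This proves part 1. If $m=N$, the matching upper bound is (4). If $m<N$, every configuration is aligned at $m$ by Lemma 3, and Lemma 7 gives the upper bound. ∎

Definition 2 ranges over all cuts, but two lines can suffice to certify the largest possible rate. Define
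$$\kappa_{ij}=\tfrac12(w_i+w_j)+2w_{ij}.$$

**Corollary 1 (Two-line test).** Let Assumption 1 hold, with distinct but not necessarily generic node coefficients. Suppose that a faulty line $(i,j)$ and a healthy line $(a,b)$ satisfy
$$a<b\le i<j,\qquad \kappa_{ij}<w_1,\qquad \kappa_{ab}>w_N .$$
Then there is an exchange at every $k<N$, and $\gamma_\tau=\operatorname{tr}H^+/N$ for every $\tau>0$.

*Proof.* The $2\times2$ block of a single closed line $(i,j)$ has Rayleigh quotients $(w_i+w_j)/2$ and $\kappa_{ij}$ at $(1,1)$ and $(1,-1)$. Its eigenvectors have no zero entry.

If $k<i$, close only $(i,j)$. The two eigenvalues of its block lie strictly on opposite sides of $w_k$. The $k$ smallest eigenvalues are thus $w_1,\dots,w_{k-1}$ and the lower block eigenvalue. This is an exchange with $v=k$ and $u=i$.

If $k\ge i$, close only $(a,b)$. Its block eigenvalues lie strictly on opposite sides of $w_{k+1}$. The $k$ smallest eigenvalues are the lower block eigenvalue and the $w_l$ with $l\in[k+1]\setminus\{a,b\}$. This is an exchange with $v=b$ and $u=k+1$.

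Lemma 6 and (4) now give the rate. ∎

### E. Cost and Limitations

**Theorem 2.** Assume the hypotheses of Theorem 1 with $m=N$, or those of Corollary 1, and fix any $\tau>0$. A word with $\chi_1>0$ exists if and only if $\operatorname{tr}H^+>0$. In that case,
$$\inf_{\chi_1(W)>0}C(W)=\min_{z\in[0,1]^{\mathcal E}}\Big\{\sum_{(i,j)\in\mathcal E}c_{ij}z_{ij}\ :\ \sum_iw_i+2\sum_{(i,j)\in\mathcal E}w_{ij}(1-z_{ij})\ge0\Big\}. \tag{8}$$

*Proof.* The first statement follows from Lemma 6 and (4).

Given $W$, let $z_{ij}$ be the fraction of time during which $(i,j)$ is open. By Liouville's formula, the left side of the constraint equals $S_N(W)\ge N\chi_1(W)$. Also $C(W)\ge\sum c_{ij}z_{ij}$. Hence the infimum is at least the minimum.

Conversely, move an optimal $z$ slightly toward the indicator vector of the faulty lines. Since $\operatorname{tr}H^+>0$, the constraint becomes strict. Write the new $z$ as a convex combination of vertices of the cube, and hold the corresponding configurations for proportional times. When these times are long, we obtain an admissible word with $S_N>0$ and cost arbitrarily close to $\sum c_{ij}z_{ij}$. Apply Lemma 6 with $b=N$ and small $\epsilon$. ∎

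Problem (8) is a fractional knapsack problem. It is solved by opening faulty lines in increasing order of $c_{ij}/|w_{ij}|$, the last one fractionally, until the trace is nonnegative. If $\operatorname{tr}H(\mathcal E)\ge0$, its value is zero. Taking all $c_{ij}=1$ shows that every node can then be stabilized while all lines stay closed for a fraction of time arbitrarily close to one.

The following three results do not use Assumption 1.

**Proposition 1.**

- (i) If no line is faulty, then $\gamma_\tau=\lambda_1(H^+)$ for every $\tau>0$.
- (ii) For generic $w$ and sufficiently large $\tau$, a schedule that never disconnects the network has rate at most $\lambda_1(H^+)$.

*Proof.* (i) A solution that starts with positive entries keeps them positive. Let $\phi$ be a unit eigenvector of $H^+$ for $\lambda_1(H^+)$. Since $\phi_i^2x_j/x_i+\phi_j^2x_i/x_j\ge2\phi_i\phi_j$, in every phase we have
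$$\frac d{dt}\sum_i\phi_i^2\log x_i\ge-\phi^TH(\sigma)\phi\ge-\lambda_1(H^+).$$
The differentiated sum is at most $\log\|x\|$, so the rate is at most $\lambda_1(H^+)$. Equality follows from (4).

(ii) A configuration with a single island is aligned. Apply Lemma 7 with $k=1$. ∎

A wide gap between node coefficients also limits fast switching.

**Proposition 2.** Let $d=\max_i\sum_{j:(i,j)\in\mathcal E}|w_{ij}|$. If $w_{k+1}-w_k\ge4d$, then $\gamma_\tau\le\bar\lambda_k$ for every $\tau>0$.

*Proof.* See Appendix B. ∎

If this condition holds at $k=m$, the formula of Theorem 1 is therefore exact for all dwell times. Finally, a faulty node far from every faulty line forces a large transient.

**Proposition 3.** Suppose that $H^+_{vv}=-a<0$, and that every endpoint of a faulty line is at graph distance at least $\ell\in\{1,2,\dots\}$ from $v$. Then every schedule satisfies
$$\sup_t\|\Phi(t)\|\ge e^{a\ell/(3\beta)}-\tfrac12 .$$

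*Proof.* See Appendix C. ∎

## VI. Numerical Studies

All values below come from closed-form calculations; no simulation is used.

### A. A Four-Phase Schedule

This example lies outside our assumptions, but shows the cancellation directly. Take a triangle with $w=(-4,1,1)$, $w_{12}=w_{13}=6$ and $w_{23}=-20$. The eigenvalues of $H^+$ are $-1,7,16$, so every configuration is unstable. The unstable eigenvector of $H^+$ is $\phi=(4,3,3)^T$.

Close only $(1,2)$ for time $t>0$, then only $(2,3)$ for time $t'$, and then only $(1,3)$ for time $t$. The resulting transition matrix $G$ satisfies
$$e^{2t+t'}\phi^TG\phi=e^{5t'}y_1^2+\tfrac12(y_2+3)^2-\tfrac12e^{40t'}(y_2-3)^2,$$
where $y_1=(54e^{3t}-2e^{-10t})/13$ and $y_2=(36e^{3t}+3e^{-10t})/13>3$. This expression is positive at $t'=0$ and negative for large $t'$. Choose $t'$ at a zero, and append the phase $(\mathcal E^+,T)$.

The trace of $e^{-TH^+}G$ is then $O(e^{-7T})$. The other two coefficients of its characteristic polynomial are $O(e^{-6T})$ and $O(e^{-22T})$. Its spectral radius is therefore $O(e^{-3T})$. Every rate below $\bar\lambda_2=3$ is achieved for large $T$, whereas the best fixed topology has rate $-1$.

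### B. Sensitivity to the Line Fault

Take the complete graph on four nodes with $w=(-4,1,2,3)$, $w_{34}=-b<0$, and all other line coefficients equal to 1. Every island containing node 1 is unstable, since $H(\sigma)_{11}\le-1$.

Indices 2 and 3 are crossable through $X=\{3,4\}$ and $X=\{4\}$. For index 1, the set $X$ must contain the faulty line, and the best choice is $X=\{3,4\}$. Inequality (5) becomes
$$\tfrac52-b-\sqrt{b^2+\tfrac14}<-\tfrac12\big(1+\sqrt{29}\big),$$
that is, $b>b^*\approx2.824$. For fixed $b\ne b^*$ and almost every $w$ sufficiently near these values, Theorem 1 gives the following.

| Line fault | $m$ | Supremal rate | Dwell times |
|---|---|---|---|
| $b<b^*$ | 1 | $\lambda_1(H^+)<-1$ | all sufficiently long |
| $b>b^*$ | 4 | $\operatorname{tr}H^+/4\approx3$ | all |

Under slow switching, making the line fault more severe thus makes the network stabilizable.

### C. The Test Family of Cheng and Clark

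The sensitivity study in [1] has 30 nodes, 82 lines, two faulty nodes and four faulty lines. Healthy coefficients satisfy $w_i\in[1,5]$ and $w_{ij}\in[1,10]$, and faulty lines have coefficient $-20$. A faulty node has $w_v=-d_v-1$, where $d_v$ is its nominal weighted degree.

Consider any such instance with distinct node coefficients that satisfies Assumption 1 and has $d_v<34$ at both faulty nodes. Suppose that some healthy line of coefficient greater than 2 joins two nonfaulty nodes whose labels do not exceed those of the ends of some faulty line. Then Corollary 1 applies, and for every dwell time
$$\gamma_\tau>\frac{28-70+2\cdot78}{30}=3.8 .$$
No node is given up. If the healthy line coefficients average at least $1.3$, then $\operatorname{tr}H(\mathcal E)>0$ and the infimal cost is zero. We have not checked these hypotheses on the particular instances drawn in [1].

## VII. Conclusion

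For generic linear networks satisfying the path-parity condition, the supremal rate under slow repeated islanding and reconnection is the mean of the $m$ smallest eigenvalues of $H^+$. Cuts determine $m$, and faulty lines supply the signs needed for cancellation. When $m=N$, the trace decides stabilizability, and a fractional knapsack problem gives the infimal cost.

We have not determined the rate for short dwell times when $m<N$ and Proposition 2 does not apply, nor in general when Assumption 1 fails. We also give no bound on the number of phases or the timing precision that a schedule requires. Such bounds, together with control of the transients, would be needed for practical use.

## Appendix

### A. Proof of Lemma 1

Definition 1 does not depend on the labeling, so let $w$ range over all of $\mathbb R^N$. The discriminant of $H(\sigma)$ is a polynomial in $w$. By Gershgorin's theorem, it is nonzero when the $w_i$ are far apart. Thus (G1) fails only on a closed null set.

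For (G2), we first show that a repeated eigenvalue within one island occurs only in codimension at least two. Consider an island with $n\ge2$ nodes and weighted Laplacian $L$, and set
$$f(z)=\det(\operatorname{diag}(z)+L),\qquad z\in\mathbb C^n .$$
This polynomial has degree one in each variable, and $z_1\cdots z_n$ has coefficient 1.

We claim that $f$ is irreducible. Two nonconstant factors would involve complementary sets of variables. The coefficient of $\prod_{l\ne i}z_l$ is $L_{ii}$. So, for $i,j$ in different sets, the coefficient of $\prod_{l\ne i,j}z_l$ would be $L_{ii}L_{jj}$. It is in fact $L_{ii}L_{jj}-L_{ij}^2$. Hence no closed line would join the two sets, contradicting connectedness.

Write $f=z_ia_i+b_i$, with $a_i,b_i$ independent of $z_i$. These polynomials are coprime, so $Z_i=\{a_i=b_i=0\}$ has dimension at most $n-2$. Each irreducible component of $Z_i$ is invariant under translation in $z_i$.

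Let $Z$ be the variety on which $\operatorname{diag}(z)+L$ has rank at most $n-2$. Since $a_i$ is a minor of order $n-1$, we have $Z\subseteq Z_i$ for every $i$. A component of $Z$ of dimension $n-2$ would be a component of every $Z_i$. It would then be invariant under all translations, which is impossible. Thus $\dim Z\le n-3$, and $Z$ is empty if $n=2$.

The island has a repeated eigenvalue exactly when its vector of node coefficients lies in $(Z\cap\mathbb R^n)+\mathbb R\mathbf 1$. This semialgebraic set has dimension at most $n-2$. Let $\mathcal U$ be the set of $w$ for which every island of every configuration has simple spectrum. It is the complement of a closed semialgebraic set of codimension at least two, so it is open, dense and connected.

Each function $\langle\psi_{\sigma,J},\psi_{\sigma',J}\rangle^2$ is real analytic on $\mathcal U$. Choose $w\in\mathcal U$ within distance 1 of $-s\mathbf 1_J$, where $\mathbf 1_J$ is the indicator vector of $J$, and let $s\to\infty$. Then $H(\sigma)/s\to-\operatorname{diag}(\mathbf 1_J)$ for every $\sigma$, so both wedges converge to $\mathbf e_J$ up to sign. The function tends to 1 and is therefore not identically zero. Its zero set is null and closed in $\mathcal U$. There are finitely many such functions, which proves the lemma. ∎

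### B. Proof of Proposition 2

Put $\mu=\lambda_k(H^+)$. In an ordered orthonormal eigenbasis of $H^+$, partition $A=\mu\mathbf I-H(\sigma)$ into blocks of sizes $k$ and $N-k$. By (2),
$$A_{11}\succeq0,\qquad \operatorname{tr}A_{11}\ge k(\mu-\bar\lambda_k).$$
We also have $D\preceq H^+\preceq D+2d\mathbf I$ and $\|H^+-H(\sigma)\|\le2d$. Hence
$$A_{22}\preceq(w_k+2d-w_{k+1}+2d)\mathbf I\preceq0 .$$

Let $X(t)$ consist of the first $k$ columns of $e^{\mu t}\Phi(t)$ in this basis. Write $X_1,X_2$ for its row blocks, and put $Q=X_1^TX_1-X_2^TX_2$. Since $A$ is symmetric, the cross terms cancel on differentiation:
$$\dot Q=2X_1^TA_{11}X_1-2X_2^TA_{22}X_2\succeq0 .$$
Thus $X_1^TX_1\succeq Q\succeq\mathbf I$. In particular, $X_1$ is invertible and $X_1Q^{-1}X_1^T\succeq\mathbf I$. It follows that
$$\frac d{dt}\log\det Q\ge2\operatorname{tr}\big(A_{11}X_1Q^{-1}X_1^T\big)\ge2k(\mu-\bar\lambda_k).$$
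Since $\det Q\le(e^{\mu t}\|\Phi(t)\|)^{2k}$, we conclude that $\|\Phi(t)\|\ge e^{-\bar\lambda_kt}$. ∎

### C. Proof of Proposition 3

Let $\Phi^0$ be the transition matrix of the same schedule with all faulty lines kept open. Its generators have nonnegative off-diagonal entries, and their $(v,v)$ entries are at least $a$. Hence $\Phi^0_{vv}(t)\ge e^{at}$.

The two sets of generators differ only in entries whose indices are both endpoints of faulty lines. A closed walk from $v$ that uses such an entry has length at least $2\ell+1$. The Peano–Baker series of $\Phi_{vv}$ and $\Phi^0_{vv}$ therefore agree through order $2\ell$. At $t=\ell/(3\beta)$, the bound $n!\ge(n/3)^n$ gives
$$|\Phi_{vv}(t)-\Phi^0_{vv}(t)|\le2\sum_{n>2\ell}\frac{(\beta t)^n}{n!}\le2\sum_{n>2\ell}2^{-n}\le\frac12 .$$
Thus $\|\Phi(t)\|\ge\Phi_{vv}(t)\ge e^{a\ell/(3\beta)}-\tfrac12$. ∎
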